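\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\expost}{\textit{ex post}}
\newcommand{\exante}{\textit{ex ante}}
\newcommand{\interim}{\textit{interim}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\title{Ex Post Guarantees for Fully Substitutable Trading Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An efficient and truthful mechanism for a trading network can often break even if individual rationality is weakened from \expost{} to \interim{}, but the firms are then exposed to losses. We ask which firms can keep the \expost{} guarantee. For fully substitutable valuations without externalities, the answer is determined by the chains of trades. We prove that in any network, with or without cycles, a nonnegatively weighted sum of the firms' marginal contributions is at most the total surplus times the weight of the heaviest chain. The bound is tight for every network and every choice of weights. Consequently, if all firms keep the guarantee, the worst-case subsidy per unit of surplus is exactly $L-1$, where $L\ge1$ is the largest number of privately informed firms on a chain. If all firms are privately informed and have the same finite number of types, then a given set of firms can keep the guarantee without expected subsidy, for every such type space and almost every prior, if and only if no two of them lie on a common chain. In the same setting, we determine the probabilities with which a lottery can hand out the guarantee.
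\end{abstract}

\section{Introduction}

In a trading network, firms buy and sell through bilateral contracts, and a firm may be the buyer in some contracts and the seller in others \citep{H13}. When valuations are private, an independent party (IP) who runs the network would like a mechanism with four properties: dominant-strategy incentive compatibility (DSIC), efficiency, weak budget balance (WBB), and individual rationality (IR).

\citet{OWS22} show, in the spirit of \citet{MS83}, that the four properties can be incompatible \expost{} even with a single trade. They therefore require WBB only \exante{} and IR only \interim{}, and they compute Groves mechanisms that meet these weaker requirements. The relaxation has a cost for the firms. In their experiments, payments are sometimes more than a hundred times a firm's cost, and a firm that cannot absorb a large loss would not join.

Their formulation relaxes IR for all firms at once. Our goal is to find out for which firms this is necessary. Call a firm \emph{protected} if it retains \expost{} IR. Knowing only who can trade with whom, which firms can IP promise to protect? And how large a subsidy does IP need if it protects everyone?

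Both questions lead to the marginal contributions of the firms, which are their utilities under the Clarke pivot rule. In a matching market, a marginal contribution is at most the surplus of the firm's own match, and these surpluses add up to the total. In a trading network, a firm takes part in many trades whose values interact, and its departure affects suppliers and customers at any distance. With cycles, the effects can also travel back. We show that, under full substitutability, the worst case is nevertheless a single chain of trades.

\paragraph{Contributions}
We assume throughout that a firm cares only about its own trades, and we make three contributions for fully substitutable valuations. First, we prove the \emph{chain inequality}: any nonnegatively weighted sum of marginal contributions is at most the surplus times the weight of the heaviest chain (Theorem~\ref{thm:chain}). It is tight in every network. The proof taxes net sales until the efficient allocation changes, bounds the effect on each firm by a minimum cut, and turns these cuts into chains by packing arborescences. Second, we determine the worst-case subsidy per unit of surplus for every network and every set of privately informed firms. The four properties are compatible \expost{} for all type spaces exactly when the informed firms form an \emph{antichain}, meaning that no two lie on a common chain (Theorem~\ref{thm:expost}). Third, we let every firm be informed, with finite type spaces in which no firm has more types than the others have profiles. The antichains are then exactly the sets that can be protected for all such type spaces and almost all priors. Likewise, a lottery can protect each firm $i$ with probability $\alpha_i$ exactly when the $\alpha_i$ sum to at most one on every chain (Theorem~\ref{thm:bayes}). Without substitutability, only one firm in each connected component can be promised protection (Proposition~\ref{prop:general}).

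\paragraph{Related Work}
The closest results concern markets in which each trader trades at most once. \citet{Y26} derives the minimum outside budget for such buyer--seller networks. He shows that it never exceeds the largest attainable surplus, and that it is zero if each trade has at most one informed partner. \citet{BLWZ26} also use the fact that the VCG deficit in a matching market is at most the surplus. Chains in these markets have two firms. Our results allow many trades per firm, intermediaries, and cycles, although they are worst-case over type spaces, whereas Yenmez also solves each instance of his model. Appendix~\ref{app:relative} gives a counterpart of his path test.

\citet{S62} shows that traders on the same side of an assignment market are substitutes and that traders on opposite sides are complements. \citet{DLMW19} and \citet{DLM22} bound the VCG deficit from below in more general markets, and \citet{LHB26} minimize the largest deficit under \interim{} IR for a homogeneous good. Auctions for supply chains obtain budget balance by giving up some efficiency \citep{BN04,BW05}. In trading networks, \citet{S22} obtains incentive compatibility for firms that only buy or only sell, while also requiring competitive equilibrium. We require only efficiency, and an antichain may contain buyers, sellers, and intermediaries together.

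We rely on three existing tools: discrete concavity \citep{M03} and its connection to trading networks \citep{H19,CEV21}, the arborescence packing theorem of \citet{BFJ95}, and the side bets of \citet{CM88}.

\section{Trading Networks}

We use the notation of \citet{OWS22}. A network has a finite set $\calN$ of players and a finite nonempty set $\Omega$ of trades. Each trade is an arc from its seller to a different player, its buyer. Parallel arcs and cycles are allowed, and every player is party to some trade. For $\Phi\subseteq\Omega$, let $\Phi_{i\to}$ be the sales of player $i$ in $\Phi$, let $\Phi_{\to i}$ be its purchases, and let $\Phi_i$ be their union.

A type of player $i$ is a function $v_i:2^\Omega\to\R$ with $v_i(\emptyset)=0$. As in \citet{H13}, there are no externalities: $v_i(\Phi)=v_i(\Phi_i)$. For a profile $v$, write $v(\Phi)=\sum_i v_i(\Phi)$ and define
\begin{align}
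W(v)=\max_{\Phi\subseteq\Omega}v(\Phi),\qquad
W_{-i}(v)=\max_{\Phi:\,\Phi_i=\emptyset}v(\Phi),\qquad
\Delta_i(v)=W(v)-W_{-i}(v).
\end{align}
A set of trades is \emph{efficient} if it attains the surplus $W(v)$. The number $\Delta_i(v)\in[0,W(v)]$ is the \emph{marginal contribution} of $i$. Note that $W_{-i}(v)$ does not depend on $v_i$.

\subsection{Mechanisms and Protected Players}

Let $\calV=\times_i\calV_i$ be the type space and $q$ a prior on it. Payments between players can be routed through IP \citep[Theorem~1]{OWS22}. A mechanism therefore consists of an allocation rule $\phi:\calV\to2^\Omega$ and payments $\tau_i:\calV\to\R$ to IP. Under truthful reports, player $i$ gets $u_i(v)=v_i(\phi(v))-\tau_i(v)$, and IP gets $u_\IP(v)=\sum_i\tau_i(v)$.

The mechanism is DSIC if $u_i(v)\ge v_i(\phi(v_i',v_{-i}))-\tau_i(v_i',v_{-i})$ for all $i$, $v$, and $v_i'$. It is Efficient if $\phi(v)$ is efficient for every $v$, in which case
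\begin{align}
u_\IP(v)=W(v)-\sum_{i\in\calN}u_i(v).
\label{eq:budget}
\end{align}
It is \expost{} WBB if $u_\IP(v)\ge0$ for all $v$, and \exante{} WBB if $\E[u_\IP]\ge0$. It is \expost{} IR for $i$ if $u_i(v)\ge0$ for all $v$, and \interim{} IR for $i$ if $\E[u_i\mid v_i]\ge0$ almost surely.

The Groves mechanism with pivot rules $h_i:\calV_{-i}\to\R$ chooses an efficient $\phi(v)$ and charges $\tau_i(v)=h_i(v_{-i})-\sum_{j\ne i}v_j(\phi(v))$. It is DSIC and Efficient, and $u_i(v)=W(v)-h_i(v_{-i})$. The Clarke rule $h_i=W_{-i}$, which \citet{OWS22} call $h_i^{\mathrm{IR}}$, gives $u_i=\Delta_i$.

\begin{definition}
A mechanism \emph{protects} $T\subseteq\calN$ if it is DSIC, Efficient, \exante{} WBB, \interim{} IR for every player, and \expost{} IR for every player in $T$.

A vector $\alpha\in[0,1]^\calN$ is \emph{attainable} if there is a finite lottery over mechanisms, drawn independently of the types, with the following properties. Each mechanism in the lottery is DSIC, Efficient, and \interim{} IR for every player. The drawn mechanism is \expost{} IR for $i$ with probability at least $\alpha_i$. The expectation of $u_\IP$ over the lottery and the prior is nonnegative.
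\end{definition}

\subsection{Chains}

Following \citet{H21}, a \emph{chain} is a nonempty sequence $C=(\omega_1,\dots,\omega_\ell)$ of distinct trades in which the buyer of each trade is the seller of the next. A chain may visit a player several times. Let $\calN(C)$ be the set of players on $C$. For weights $\alpha\in\R_{\ge0}^\calN$, let
\begin{align}
L(\alpha;\Phi)=\max_{\text{chains }C\subseteq\Phi}\ \sum_{i\in\calN(C)}\alpha_i,
\qquad L(\alpha)=L(\alpha;\Omega),
\end{align}
with $L(\alpha;\emptyset)=0$. We write $L(T)$ when $\alpha$ is the indicator of $T\subseteq\calN$. The set $T$ is an \emph{antichain} if $L(T)\le1$, that is, if no directed path joins two distinct members of $T$.

\begin{example}
\label{ex:returns}
A producer has one trade with each of $r\ge2$ distributors, and each distributor has one trade with a common retailer. There are also $b\ge0$ trades from the retailer back to the producer, such as sales of used material. A chain needs one of these to get from one distributor to another. Hence it can contain $\min\{r,b+1\}$ distributors and no more, although a simple path never contains more than two. The distributors form an antichain if $b=0$. If $b\ge1$, the network is strongly connected, and an antichain has at most one member.
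\end{example}

\subsection{Full Substitutability}

Full substitutability means that a player regards its purchases as substitutes for one another, its sales as substitutes for one another, and purchases as complements to sales. We use the equivalent formulation as an exchange property \citep{H19}.

Let $E$ be a finite set whose elements are labeled as purchases or sales. For $A,B\subseteq E$, let $D(A,B)$ consist of the purchases in $A\setminus B$ and the sales in $B\setminus A$.

\begin{definition}
A function $f:2^E\to\R$ is \emph{fully substitutable} if, for all $A,B\subseteq E$ and $e\in D(A,B)$,
\begin{align}
f(A)+f(B)\le f(A\triangle R)+f(B\triangle R)
\label{eq:exchange}
\end{align}
holds for $R=\{e\}$ or for $R=\{e,e'\}$ with some $e'\in D(B,A)$. A type $v_i$ is fully substitutable if it is so on $E=\Omega_i$. A profile or a type space is fully substitutable if all of its types are.
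\end{definition}

If a chosen purchase is encoded as $+1$ and a chosen sale as $-1$, this is the exchange axiom for M$^\natural$-concave functions. We need the following closure properties.

\begin{fact}[{\citealp[Theorems~6.13 and~6.15]{M03}}]
\label{fact:closure}
Full substitutability is preserved by
\begin{enumerate}
\item[(a)] restricting to a subset of $E$, adding an additive function, and summing functions on disjoint ground sets;
\item[(b)] adding a concave function of the number of purchases minus the number of sales;
\item[(c)] passing to $A\mapsto\max\{f(A),f(A\cup\{e,e'\})\}$ on $E\setminus\{e,e'\}$, where $e$ is a purchase and $e'$ is a sale.
\end{enumerate}
\end{fact}

Part (a) is immediate from \eqref{eq:exchange}. In Murota's terms, (b) adds a separable concave function to the M-concave lift of $f$, and (c) aggregates two coordinates and restricts their sum to zero. By (a) and repeated use of (c), a group of fully substitutable players that optimizes its internal trades behaves as a single fully substitutable player. We call this operation \emph{merging}; see also \citet{H19}.

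\section{Bounding Marginal Contributions}

We prove the chain inequality by induction on the number of trades, so in this section we allow players without trades. The inductive step raises a tax until some trade can be dropped. We first bound how fast the tax lowers each marginal contribution, and then compare these rates with the rate at which it lowers the surplus.

\subsection{Taxing Net Sales}

Let $d_k(\Phi)=|\Phi_{k\to}|-|\Phi_{\to k}|$ be the net sales of player $k$, and write $x^+=\max\{x,0\}$. For $\lambda\ge0$, the taxed type is
\begin{align}
v_k^\lambda(\Phi)=v_k(\Phi)-\lambda\,d_k(\Phi)^+ .
\end{align}
By Fact~\ref{fact:closure}(b), it is fully substitutable if $v_k$ is. For $X\subseteq\calN$, let $s(X)=\sum_{k\in X}d_k(\Omega)^+$, and let $\inn(X)$ be the number of trades with buyer in $X$ and seller outside $X$. Define
\begin{align}
d=s(\calN),\qquad \kappa_i=\min_{X\subseteq\calN:\ i\in X}\{s(X)+\inn(X)\}.
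\end{align}
Taking $X=\calN$ shows that $\kappa_i\le d$.

As long as it is efficient to conduct all trades, the surplus falls at rate $d$. The marginal contribution of $i$ then falls at rate at most $\kappa_i$. Formally,

\begin{lemma}
\label{lem:tax}
Let $v$ be fully substitutable, and suppose that $\Omega$ is efficient for both $v$ and $v^\lambda$. Then $\Delta_i(v)\le\Delta_i(v^\lambda)+\lambda\kappa_i$ for every $i\in\calN$.
\end{lemma}

\begin{proof}
Fix $X\ni i$ and let $Y=\calN\setminus X$. Let $I$ be the set of trades with both parties in $Y$, and $\partial$ the set of trades with exactly one party in $Y$.

We express the tax through permits. Give each $k\in Y$ a set $P_k$ of $|\Omega|$ new elements, labeled as purchases, and let $P$ be the disjoint union of these sets. For $Q\subseteq P$, put
\[
\hat v_k(\Phi,Q)=v_k(\Phi)-\lambda\bigl(d_k(\Phi)-|Q\cap P_k|\bigr)^+ .
\]
This function is fully substitutable on $\Omega_k\cup P_k$ by Fact~\ref{fact:closure}(a,b). It equals $v_k$ when $Q=P$ and $v_k^\lambda$ when $Q=\emptyset$. Merging the players in $Y$ gives the fully substitutable function
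\[
F(B,Q)=\max_{J\subseteq I}\sum_{k\in Y}\hat v_k(B\cup J,Q),\qquad B\subseteq\partial,\ Q\subseteq P.
\]
One more permit raises $F$ by an amount in $[0,\lambda]$. Let $\beta(B)=F(B,P)-F(B,\emptyset)$ be the loss that the tax causes $Y$ when its external trades are $B$.

Take $e\in\partial\setminus B$, write $B'=B\cup\{e\}$, and consider the sets $A_1=B'\cup P$ and $A_2=B$. If $e$ is a purchase of $Y$, then $e\in D(A_1,A_2)$ and $D(A_2,A_1)=\emptyset$. So \eqref{eq:exchange} gives
\[
F(B',P)+F(B,\emptyset)\le F(B,P)+F(B',\emptyset),
\]
that is, $\beta(B')\le\beta(B)$. If $e$ is a sale of $Y$, then $e\in D(A_2,A_1)$ and $D(A_1,A_2)=P$. So for some $Q\subseteq P$ with $|Q|\le1$,
\[
F(B',P)+F(B,\emptyset)\le F(B,P\setminus Q)+F(B',Q)\le F(B,P)+F(B',\emptyset)+\lambda,
\]
that is, $\beta(B')\le\beta(B)+\lambda$.

Since $\Omega$ is efficient for both profiles, $J=I$ attains both $F(\partial,P)$ and $F(\partial,\emptyset)$. Hence $\beta(\partial)=\lambda s(Y)$. Exactly $\inn(X)$ of the trades in $\partial$ are sales of $Y$. Adding the trades of $\partial\setminus B$ one at a time, we obtain
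\begin{align}
\beta(B)\ge\lambda\bigl(s(Y)-\inn(X)\bigr)\qquad\text{for all }B\subseteq\partial.
\label{eq:burden}
\end{align}

Now let $\Psi$ attain $W_{-i}(v^\lambda)$, and let $B=\Psi\cap\partial$. Replace $\Psi\cap I$ by a set $J$ that attains $F(B,P)$. This changes no trade of a player in $X$, so $i$ still has no trade. Using $v_k\ge v_k^\lambda$ and \eqref{eq:burden},
\begin{align*}
W_{-i}(v)&\ge\sum_{k\in X}v_k(\Psi)+F(B,P)\\
&\ge\sum_{k\in X}v_k^\lambda(\Psi)+F(B,\emptyset)+\beta(B)
\ \ge\ W_{-i}(v^\lambda)+\lambda\bigl(s(Y)-\inn(X)\bigr).
\end{align*}
Subtracting this from $W(v)=W(v^\lambda)+\lambda(s(X)+s(Y))$ gives $\Delta_i(v)\le\Delta_i(v^\lambda)+\lambda(s(X)+\inn(X))$. Minimizing over $X$ proves the lemma.
\end{proof}

\subsection{Covering Players with Chains}

We next look for $d$ chains such that each player $i$ lies on at least $\kappa_i$ of them. In an acyclic network, a decomposition of $\Omega$ into $d$ paths will do. With cycles, one chain of a decomposition may visit $i$ many times and leave too few visits for the others. We therefore allow the chains to overlap, and we obtain them from the following packing theorem.

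\begin{fact}[\citealp{BFJ95}]
\label{fact:packing}
Consider a directed multigraph with a root $z$ in which every vertex other than $z$ has in-degree at least its out-degree. Let $c(x)$ be the maximum number of arc-disjoint paths from $z$ to $x$. For every positive integer $d$, there are $d$ arc-disjoint arborescences directed away from $z$, not necessarily spanning, such that every vertex $x\ne z$ belongs to at least $\min\{d,c(x)\}$ of them.
\end{fact}

Deleting a path of one arborescence leaves the others intact. This device is familiar from the problem of removing a path while preserving edge-connectivity \citep{Ma81}. Here we combine it with Euler's theorem.

\begin{lemma}
\label{lem:cover}
If $d\ge1$, there are chains $C_1,\dots,C_d$ such that each player $i$ lies on at least $\kappa_i$ of them. In particular, $\sum_i\alpha_i\kappa_i\le d\,L(\alpha)$ for all $\alpha\ge0$.
\end{lemma}

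\begin{proof}
Add a source $z$ and a sink $z'$ to the network. For each player $k$, add $d_k(\Omega)^+$ arcs from $z$ to $k$ and $(-d_k(\Omega))^+$ arcs from $k$ to $z'$. In the resulting graph $G$, every player has equal in-degree and out-degree, $z$ has out-degree $d$, and $z'$ has in-degree $d$.

No arc leaves $z'$, so removing $z'$ from a vertex set cannot increase the number of arcs that enter the set. Menger's theorem thus gives $c(i)=\kappa_i$. A vertex set that contains $z'$ but not $z$ has $d$ more entering than leaving arcs, so $c(z')=d$. Let $A_1,\dots,A_d$ be the arborescences of Fact~\ref{fact:packing}. Each player $i$ belongs to at least $\kappa_i$ of them, and each $A_j$ contains a path $\Gamma_j$ from $z$ to $z'$.

Fix $j$, and delete from $G$ the arcs of the $d-1$ arc-disjoint paths $\Gamma_l$ with $l\ne j$. Every player remains balanced, one arc leaves $z$, one arc enters $z'$, and $A_j$ is untouched. The weakly connected component of $z$ therefore contains $A_j$ and has an Euler trail from $z$ to $z'$. The first player on this trail has $d_k(\Omega)>0$ and the last has $d_k(\Omega)<0$, so they are distinct. Removing the first and last arcs thus leaves a chain $C_j$, and $C_j$ visits every player in $A_j$. Summing the weights of $C_1,\dots,C_d$ gives the last claim.
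\end{proof}

\subsection{The Chain Inequality}

We can now prove our main bound. Only the chains of trades that are actually conducted enter it.

\begin{theorem}
\label{thm:chain}
Let $v$ be a fully substitutable profile on any network, and let $\Phi^\star$ be efficient for $v$. Then, for every $\alpha\in\R_{\ge0}^\calN$,
\begin{align}
\sum_{i\in\calN}\alpha_i\,\Delta_i(v)\le L(\alpha;\Phi^\star)\,W(v)\le L(\alpha)\,W(v).
\end{align}
\end{theorem}

\begin{proof}
Deleting the trades outside an efficient set preserves full substitutability and $W$, and it cannot decrease any $\Delta_i$. It therefore suffices to prove $\sum_i\alpha_i\Delta_i\le L(\alpha;\Omega)W$ for all networks. We use induction on $|\Omega|$, and the case $\Omega=\emptyset$ is trivial.

\emph{Case 1: a proper subset of $\Omega$ is efficient.} Delete the other trades and apply the induction hypothesis. The deletion cannot increase $L$.

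\emph{Case 2: only $\Omega$ is efficient, and $d=0$.} The numbers $d_k(\Omega)$ are nonpositive and sum to zero, so they all vanish. By Euler's theorem, each weakly connected component $K$ that has a trade is covered by one chain, and hence $\sum_{i\in K}\alpha_i\le L(\alpha)$. Let $W_K=\sum_{k\in K}v_k(\Omega)$. Dropping all trades of $K$ shows that $W_K\ge0$ and that $\Delta_i\le W_K$ for $i\in K$. Players without trades have $\Delta_i=0$. Thus $\sum_i\alpha_i\Delta_i\le L(\alpha)\sum_KW_K=L(\alpha)W$.

\emph{Case 3: only $\Omega$ is efficient, and $d\ge1$.} The rates $\lambda\ge0$ at which $\Omega$ is efficient for $v^\lambda$ form a closed interval containing $0$. The interval is bounded, because $v^\lambda(\Omega)=W(v)-\lambda d$ while $v^\lambda(\emptyset)=0$. Let $\lambda$ be its right endpoint. Some proper subset of $\Omega$ is also efficient for $v^\lambda$, since otherwise the interval would extend further. Case~1 therefore applies to $v^\lambda$. With Lemmas~\ref{lem:tax} and~\ref{lem:cover},
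\[
\sum_i\alpha_i\Delta_i(v)\le\sum_i\alpha_i\Delta_i(v^\lambda)+\lambda\sum_i\alpha_i\kappa_i
\le L(\alpha)\bigl(W(v^\lambda)+\lambda d\bigr)=L(\alpha)\,W(v).\qedhere
\]
\end{proof}

\subsection{Antichains with Arbitrary Types}

For an antichain, Theorem~\ref{thm:chain} says that the surplus covers the marginal contributions of all members together. This special case has a separate proof, which puts no restriction on the types of the members themselves.

\begin{proposition}
\label{prop:antichain}
If $T$ is an antichain and $v_k$ is fully substitutable for every $k\notin T$, then $\sum_{i\in T}\Delta_i(v)\le W(v)$.
\end{proposition}

\begin{proof}
As before, we may assume that $\Omega$ is efficient. For $i\in T$, let $S_i$ be the strongly connected component of $i$. Since $T$ is an antichain, these components are distinct and no trade joins two of them. Among the remaining players, let $Y^+$ be those reachable from $T$ and $Y^-$ the rest. No trade enters $Y^-$ from outside. Nor does a trade leave $Y^+$: if $y\in Y^+$ were reachable from $j\in T$ and sold to a player in $S_i$, we would have $j=i$ and $y\in S_i$. After merging, $Y^+$ therefore only buys and $Y^-$ only sells. A fully substitutable function whose elements all carry the same label is submodular, by \eqref{eq:exchange} applied to nested sets.

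For $i\in T$, let $E_i$ be the set of trades with a party in $S_i$. Let $E_0$ be the set of trades from $Y^-$ to $Y^+$, where $0$ is a new index, and let $U=T\cup\{0\}$. For $A\subseteq U$, let $g(A)$ be the largest value of a set of trades that contains $E_j$ for $j\in A$ and avoids $E_j$ for $j\notin A$. Then $g$ is the sum of an additive term, contributed by the components $S_i$, and the merged valuations of $Y^+$ and $Y^-$. Hence $g$ is submodular. We have $g(U)=W$, $g(\emptyset)\ge0$, $g(U\setminus\{0\})\le W$, and $g(U\setminus\{i\})\le W_{-i}$ for $i\in T$. Therefore
\[
\sum_{i\in T}\Delta_i\le\sum_{j\in U}\bigl(g(U)-g(U\setminus\{j\})\bigr)\le g(U)-g(\emptyset)\le W.\qedhere
\]
\end{proof}

\section{Impossibility}

We now show that every chain is a real obstacle, for all mechanisms and not only for Groves mechanisms. The first step is to make the whole surplus depend on one chain.

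\begin{lemma}
\label{lem:tight}
For every chain $C$, there is a fully substitutable profile $\bar v$ such that
\begin{align}
\bar v(\Phi)=1\ \text{ if }\Phi\supseteq C,\qquad \bar v(\Phi)\le0\ \text{ otherwise}.
\label{eq:allornothing}
\end{align}
\end{lemma}

\begin{proof}
Let $C=(\omega_1,\dots,\omega_\ell)$. The buyer of $\omega_\ell$ gains $1$ if $\omega_\ell\in\Phi$. For each $t\ge2$, the seller of $\omega_t$ loses $1$ if $\omega_t\in\Phi$ and $\omega_{t-1}\notin\Phi$. There are no other gains or losses. A set that contains $\omega_\ell$ but not all of $C$ incurs a loss, which proves \eqref{eq:allornothing}.

The terms in one player's type involve disjoint sets of trades. Each term is either additive or a function $f$ of one purchase $e$ and one sale $e'$, equal to $-1$ on $\{e'\}$ and to $0$ elsewhere. For such an $f$, the only nontrivial instance of \eqref{eq:exchange} is $f(\{e\})+f(\{e'\})\le f(\emptyset)+f(\{e,e'\})$, which holds. Fact~\ref{fact:closure}(a) completes the proof.
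\end{proof}

At $\bar v$ we have $W=1$ and $\Delta_i=1$ for all $i\in\calN(C)$. Taking a heaviest chain shows that the constant $L(\alpha)$ in Theorem~\ref{thm:chain} is attained, for every network and every $\alpha$. Giving each player a second type forces any mechanism to pay out almost all of these marginal contributions. Formally,

\begin{theorem}
\label{thm:impossible}
The following hold in every network.
\begin{enumerate}
\item[(i)] Let $T\subseteq\calN$ and $\varepsilon\in(0,1)$. There is a fully substitutable type space, with two types for each player in $T$ and one for every other player, and a profile $v$ with $W(v)=1$, such that every DSIC and Efficient mechanism that is \expost{} IR for all players has $u_\IP(v)\le1-(1-\varepsilon)L(T)$.
\item[(ii)] Let $\alpha\in[0,1]^\calN$ have $L(\alpha)>1$, and let $\eta\in(0,1)$. There is a fully substitutable type space with two types per player, and a profile $\bar v$, such that $\alpha$ is not attainable under any prior with $q(\bar v)\ge\eta$.
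\end{enumerate}
\end{theorem}

\begin{proof}
Let $C$ be a chain that attains $L(T)$ in (i), or $L(\alpha)$ in (ii), and let $\bar v$ satisfy \eqref{eq:allornothing}. For each player $i$, choose a trade $e_i\in\Omega_i$, with $e_i\in C$ if $i\in\calN(C)$. The high type of $i$ is $\bar v_i$. The low type $\underline v_i$ is $\bar v_i$ with an additional cost of $1-\varepsilon$ for conducting $e_i$. In (i), the players outside $T$ have only the high type.

Let $\calE$ be the set of profiles in which all players on $C$ are high. Then $W=1$ on $\calE$, and $W\le\varepsilon$ elsewhere. Consider a DSIC and Efficient mechanism that is \expost{} IR for a player $i\in\calN(C)$ with two types. Take $v\in\calE$ and $v'=(\underline v_i,v_{-i})$. Since $W(v')=\varepsilon>0$, \eqref{eq:allornothing} implies that $\phi(v')$ contains $C$, and hence $e_i$. By DSIC and \expost{} IR,
\begin{align}
u_i(v)\ge\bar v_i(\phi(v'))-\tau_i(v')=u_i(v')+1-\varepsilon\ge1-\varepsilon.
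\label{eq:rent}
\end{align}
Part (i) follows from \eqref{eq:budget} and \eqref{eq:rent} at $v=\bar v$.

For (ii), let $p=q(\calE)\ge\eta$, and suppose that a lottery attains $\alpha$. In every mechanism of the lottery, all players have $\E[u_i]\ge0$. By \eqref{eq:rent}, a player on $C$ for whom the mechanism is \expost{} IR has $\E[u_i]\ge(1-\varepsilon)p$. Averaging \eqref{eq:budget} over the lottery and the prior gives
\[
\E[u_\IP]\le p+\varepsilon-(1-\varepsilon)\,p\,L(\alpha)=\varepsilon-p\bigl((1-\varepsilon)L(\alpha)-1\bigr).
\]
If $\varepsilon$ is chosen small enough in terms of $\eta$ and $L(\alpha)$, this is negative for all $p\ge\eta$, a contradiction.
\end{proof}

As $\eta\to0$, the fraction of the simplex of priors covered by (ii) tends to one. Correlation between types therefore cannot remove this obstacle.

\section{Computing Mechanisms}

We now construct mechanisms that match Theorem~\ref{thm:impossible}. They are Groves mechanisms that use the Clarke rule for the players in a chosen set and leave no rent to the others.

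\subsection{When Some Types Are Known}

Suppose first that only the players in $T$ have private information, so that $|\calV_k|=1$ for $k\notin T$. The choice $T=\calN$ is allowed, the type spaces may be infinite, and no prior is needed. The \emph{subsidy ratio} of $T$ is the infimum of the numbers $c$ with the following property: on every fully substitutable type space of this form, some DSIC and Efficient mechanism is \expost{} IR for all players and satisfies $u_\IP(v)\ge-c\,W(v)$ for all $v$.

\begin{theorem}
\label{thm:expost}
In every network, the subsidy ratio of a nonempty set $T$ is $L(T)-1$. Moreover, DSIC, Efficiency, \expost{} WBB, and \expost{} IR are compatible on all fully substitutable type spaces of this form if and only if $T$ is an antichain. In that case, they remain compatible when the types of the players in $T$ are arbitrary.
\end{theorem}

\begin{proof}
Take $h_i=W_{-i}$ for $i\in T$ and $h_k=W$ for $k\notin T$. The latter is a valid pivot rule because $v_k$ is fixed. Then $u_i=\Delta_i\ge0$ on $T$ and $u_k=0$ elsewhere, so $u_\IP=W-\sum_{i\in T}\Delta_i$. Theorem~\ref{thm:chain} gives $u_\IP\ge-(L(T)-1)W$. For an antichain with arbitrary types, Proposition~\ref{prop:antichain} gives $u_\IP\ge0$. The lower bound on the ratio, and the incompatibility when $L(T)\ge2$, follow from Theorem~\ref{thm:impossible}(i) with small $\varepsilon$.
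\end{proof}

In an acyclic network, $L(T)$ is found by a longest-path computation. In general it is NP-hard to compute. Indeed, replace each vertex of a directed graph by a path of three players, with arcs entering at the first and leaving from the last, and let $T$ be the middle players. Then $L(T)=|T|$ exactly when the graph has a Hamiltonian path.

\subsection{When All Types Are Private}

We return to the Bayesian setting of \citet{OWS22}. Call $\calV$ \emph{regular} if it is finite and $|\calV_k|\le|\calV_{-k}|$ for all $k$. This holds whenever all players have the same finite number of types. ``Almost every prior'' refers to Lebesgue measure on the simplex over $\calV$.

\begin{theorem}
\label{thm:bayes}
The following hold in every network.
\begin{enumerate}
\item[(i)] A set $T$ can be protected, for every regular fully substitutable type space and almost every prior, if and only if $T$ is an antichain. In that case, it can still be protected when the types of the players in $T$ are arbitrary.
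\item[(ii)] A vector $\alpha\in[0,1]^\calN$ is attainable, for every regular fully substitutable type space and almost every prior, if and only if $\sum_{i\in\calN(C)}\alpha_i\le1$ for every chain $C$.
\end{enumerate}
Both conditions are already necessary for type spaces with two types per player.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:impossible}(ii), applied to $\alpha$ or to the indicator of $T$. The type space there is regular, and the excluded priors have positive measure.

For sufficiency, we use the side bets of \citet{CM88}. For each $k$, consider the matrix with rows $v_k$, columns $v_{-k}$, and entries $q(v_k,v_{-k})$. By regularity, it has a square submatrix that uses all rows. The determinant of this submatrix is a polynomial in $q$, and it is nonzero when $q$ is uniform on the diagonal of the submatrix. Hence, for almost every $q$, all of these matrices have full row rank. We can then solve the linear system
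\begin{align}
\E[h_k^{0}(v_{-k})\mid v_k]=\E[W(v)\mid v_k],\qquad v_k\in\calV_k,
\label{eq:bets}
\end{align}
for a pivot rule $h_k^0$.

Given $T$, use $h_i=W_{-i}$ for $i\in T$ and $h_k=h_k^0$ for $k\notin T$. This Groves mechanism is \expost{} IR for the players in $T$, and every other player has \interim{} utility zero. By \eqref{eq:budget},
\[
\E[u_\IP]=\E\Bigl[W-\sum_{i\in T}\Delta_i\Bigr].
\]
Proposition~\ref{prop:antichain} now proves (i). For (ii), put each player $i$ into $T$ independently with probability $\alpha_i$. The expected utility of IP is $\E[W-\sum_i\alpha_i\Delta_i]$, which is nonnegative by Theorem~\ref{thm:chain}.
\end{proof}

A largest set that IP can promise to protect is thus a maximum antichain in the partial order of strongly connected components, with one player taken from each chosen component. It can be found in polynomial time by bipartite matching. In an acyclic network, the theorem of \citet{D50} shows that its size is the least number of chains that cover all players.

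The proof uses $|\calV_k|\le|\calV_{-k}|$ only for unprotected players. This condition is automatic if $T$ consists of one player with the most types, and $\Delta_i\le W$ needs no substitutability. So the linear program of \citet{OWS22} is feasible for almost every prior on every finite type space of our model, as their experiments with a single trade suggested.

\begin{example}
Consider the network of Example~\ref{ex:returns} with fully substitutable types. When all players are informed, the subsidy ratio is $1+\min\{r,b+1\}$. Now take a regular type space and a generic prior. If $b=0$, all $r$ distributors can be protected, and only the producer and the retailer take side bets. If $b\ge1$, the network structure alone guarantees certain protection for only one player. A lottery can nevertheless protect each distributor with probability $1/\min\{r,b+1\}$, and no larger common probability can be guaranteed.
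\end{example}

\subsection{Without Substitutability}

If types are unrestricted, the directions of the trades no longer matter. Let $\hat L(\alpha)$ be the largest total weight of a weakly connected component of the network.

\begin{proposition}
\label{prop:general}
For arbitrary types without externalities, $\sum_i\alpha_i\Delta_i\le\hat L(\alpha)W$ for all $\alpha\ge0$. Theorems~\ref{thm:impossible}--\ref{thm:bayes} hold for arbitrary types with $\hat L$ in place of $L$ and components in place of chains. In particular, a set can be protected for all regular type spaces and almost all priors if and only if it has at most one player in each component.
\end{proposition}

\begin{proof}
The surplus is the sum of the nonnegative surpluses $W_K$ of the components, and $\Delta_i\le W_K$ for $i\in K$. This proves the inequality, which replaces Theorem~\ref{thm:chain} and Proposition~\ref{prop:antichain} in the constructions above.

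For the lower bounds, let $C$ be the set of all trades of a component $K$. Let each $k\in K$ lose $1$ when $\emptyset\ne\Phi_k\ne\Omega_k$, and let one designated player $j\in K$ gain $1$ when $\Phi_j=\Omega_j$. If $\Phi$ contains $\Omega_j$ but not $C$, then by connectivity some player incurs a loss. So \eqref{eq:allornothing} holds, and the proof of Theorem~\ref{thm:impossible} applies with $\calN(C)=K$.
\end{proof}

\section{Conclusion}

Under full substitutability, the chains of a trading network determine the worst-case cost of \expost{} IR. The subsidy ratio is one less than the largest number of informed firms on a chain. For regular type spaces and generic priors, IP can promise the \expost{} guarantee to any antichain and to no other set.

These characterizations are uniform over type spaces, so a particular instance may allow more firms to be protected. We have also not bounded the side bets in \eqref{eq:bets}, which can be large when types are nearly independent. It would be useful to know how the protected sets shrink when the other firms can bear only limited losses. Another open problem is the exact constant for networks in which some firms, such as assemblers, have unrestricted types and the rest are fully substitutable. It lies between $L(\alpha)$ and $\hat L(\alpha)$.

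\appendix

\section{When the other players can trade among themselves}
\label{app:relative}

The players outside $T$ may create surplus on their own. One can then compare the marginal contributions of the members of $T$ with their joint contribution instead of the whole surplus. Let $W_{-T}(v)$ be the largest value of a set of trades with no party in $T$. A \emph{$T$-chain} is a chain in a network obtained by reversing some of the trades that have no party in $T$. Let $L^T(\alpha)$ be the largest weight of a $T$-chain.

\begin{theorem}
\label{thm:relative}
Let $\alpha\ge0$ be nonzero and vanish outside $T$. For every fully substitutable profile $v$,
\begin{align}
\sum_{i\in T}\alpha_i\,\Delta_i(v)\le L^T(\alpha)\,\bigl(W(v)-W_{-T}(v)\bigr).
\end{align}
Equality holds for some fully substitutable $v$ with $W(v)-W_{-T}(v)=1$.
\end{theorem}

\begin{proof}
Let $\Psi$ be a set of trades with no party in $T$. Reverse the trades in $\Psi$, and on the new network define $\tilde v_k(\Phi)=v_k(\Phi\triangle\Psi)-v_k(\Psi)$. For each player, the set $D(A,B)$ in the new network equals $D(A\triangle\Psi_k,B\triangle\Psi_k)$ in the old one. Hence $v\mapsto\tilde v$ is a bijection between the fully substitutable profiles of the two networks. It lowers each of $W$, $W_{-T}$, and $W_{-i}$ for $i\in T$ by the same amount $v(\Psi)$. It therefore preserves $W-W_{-T}$ and $\Delta_i$ for $i\in T$.

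For the inequality, let $\Psi$ attain $W_{-T}(v)$. Then $W(\tilde v)=W(v)-W_{-T}(v)$, and we apply Theorem~\ref{thm:chain} to $\tilde v$. For equality, choose $\Psi$ so that a heaviest $T$-chain $C$ is a chain of the new network, and let $\tilde v$ be the profile of Lemma~\ref{lem:tight}. Since $C$ meets $T$, this profile has $W=1$, $W_{-T}=0$, and $\Delta_i=1$ on $\calN(C)$. The corresponding profile $v$ attains the bound.
\end{proof}

In particular, the mechanism of Theorem~\ref{thm:expost} collects at least $W_{-T}$ for all fully substitutable types exactly when no $T$-chain contains two members of $T$. IP could then pay the other players, in total, what they would earn by trading among themselves. This is a counterpart, for firms with many trades, of the path test that \citet[Theorem~1]{Y26} proves for traders who trade at most once.

\end{document}
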